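# CONVERGENCE OF STOCHASTIC APPROXIMATION PROCEDURES WITHOUT A COMMON TIME SCALE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Robbins-Monro procedure for $M(x)=\alpha$ in $\mathbb R^d$ when each block of coordinates has its own gains. The gains are nonnegative and tend to zero, with finite or infinite sums, and are otherwise arbitrary. We determine all continuous $M$ for which the error condition of Li (1994), imposed block by block, is necessary and sufficient for every bounded path to converge, with a limit that solves the equations whose gains have infinite sum. The answer consists of two conditions. No subsystem obtained by fixing some blocks may have a continuum of roots, and on every ball $M-\alpha$ must have a smooth potential in a weak sense. For scalar blocks the latter means that

$$\operatorname{sign}\,(M^i(x)-\alpha^i)=\operatorname{sign}\,\partial_iV(x),\qquad i=1,\dots,d,$$

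for some $V\in C^\infty$. If the subsystems have countably many roots, the property is also equivalent to one of an error-free differential equation with a separate clock for each block. Under a further condition at infinity, we remove the boundedness assumption and find the exact moment condition for i.i.d. errors, power gains and any predictable order that updates each block infinitely often.

*Key words and phrases:* Robbins-Monro procedure, asynchronous updating, almost sure convergence, converse Lyapunov theorem, Sard's theorem.

## 1. Introduction

Consider a continuous map $M:\mathbb R^d\to\mathbb R^d$ that can be evaluated only with error, and the problem of solving $M(x)=\alpha$. The procedure of Robbins and Monro (1951) uses a single gain sequence. In many applications there are several, because the coordinates are observed at different times, belong to different agents, or have separately tuned gains. We therefore divide $x$ into blocks $x^1,\dots,x^m$ and study

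$$X^i_{n+1}=X^i_n-a^i_n(Y^i_n-\alpha^i),\qquad i=1,\dots,m,$$

where $Y_n=M(X_n)+\xi_n$, and $a_n^i=0$ when block $i$ is not updated.

With one gain sequence, the roles of the errors and of $M$ are both well understood. For $d=1$, under sign and growth conditions on $M$ and continuity at the root, Li (1994) found a condition on the errors that is necessary and sufficient for convergence. For centered i.i.d. errors and gains $n^{-1/p}$ it reduces to $E|\xi_1|^p<\infty$. Related conditions are treated by Kushner and Clark (1978) and Wang, Chong and Kulkarni (1996), and recent moment results are in Nguyen et al. (2026). The role of $M$ is described by the equation $\dot x=\alpha-M(x)$; see Benaïm (1996).

With several gain sequences there is no common time in which to write this equation. One remedy is to tie the gains together. Borkar (1997) assumes that their ratio tends to zero. Borkar (1998) and Yu, Wan and Sutton (2024) assume that each coordinate is updated a positive fraction of the time and that ratios of accumulated gains converge. The other remedy is to restrict $M$. Tsitsiklis (1994) allows unrelated square-summable gains for maximum norm contractions and certain monotone maps. For deterministic asynchronous iterations, stability criteria were given by Tsitsiklis (1987) and, in the linear case, by Asarin et al. (1992).

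Here we neither tie the gains together nor assume a structure for $M$. We find all continuous $M$ for which Li's criterion is valid for bounded paths, whatever the gains. Each such $M$ turns out to be a smooth gradient up to a change of length and an acute change of direction in each block. Conversely, such a representation and a nondegeneracy condition suffice. The usual Lyapunov argument does not prove this, since the errors of a fast block can accumulate without bound while a slow block hardly moves. We use instead an induction over subsystems and a version of Sard's theorem for ordered sets.

Section 2 states the pathwise results, and Section 3 applies them to martingale difference errors. The proofs are in Sections 4 and 5.

## 2. Convergence of the Procedure for Arbitrary Gains

Write $\mathbb R^d=\mathbb R^{d_1}\times\cdots\times\mathbb R^{d_m}$, and let $\nabla_i$ be the gradient in block $i$. Throughout, $M$ is continuous. The gains satisfy only

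(A) $\quad a^i_n\ge0\ $ and $\ a_n^i\to0$ as $n\to\infty$, for each $i$.

A *path* is a sequence generated from some starting point, some gains satisfying (A) and some errors by

$$X^i_{n+1}=X^i_n-a^i_n\big(M^i(X_n)-\alpha^i+\xi^i_n\big).\tag{2.1}$$

The results of this section are deterministic, so the gains may depend on the observations in any way. Li's condition, with each block using its own gains, is

$$\lim_{n\to\infty}\ \sup_{k\ge n}\ \frac{\big|\sum_{j=n}^ka^i_j\xi^i_j\big|}{1+\sum_{j=n}^ka^i_j}=0,\qquad i=1,\dots,m.\tag{2.2}$$

The desired conclusion is

$$X_n\to\theta\ \text{ for some }\theta\text{ such that }M^i(\theta)=\alpha^i\text{ whenever }\textstyle\sum_na^i_n=\infty.\tag{2.3}$$

If all the sums are infinite, (2.3) is convergence to a root.

For $I\subset\{1,\dots,m\}$ and $c\in\mathbb R^d$, define the *partial root set*

$$Z(I,c)=\{x:\ M^i(x)=\alpha^i\text{ for }i\in I,\ \ x^j=c^j\text{ for }j\notin I\}.$$

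A function $V\in C^\infty(\mathbb R^d)$ is a *potential* on an open set $B$ if, for all $x\in B$ and all $i$,

$$\nabla_iV(x)=0\ \text{ if }M^i(x)=\alpha^i,\qquad\langle\nabla_iV(x),M^i(x)-\alpha^i\rangle>0\ \text{ otherwise.}\tag{2.4}$$

This is a first-order analogue of the ordinal potentials of Monderer and Shapley (1996). Our conditions on $M$ are:

(M1) No partial root set contains a compact connected set with more than one point.

(M2) There is a potential on every open ball.

**Theorem 2.1.** *For a continuous $M$, the following are equivalent.*

(i) *For every bounded path,* (2.2) *holds if and only if* (2.3) *holds.*

(ii) *$M$ satisfies* (M1) *and* (M2).

For $m=1$ this is essentially a combination of the results of Conley (1978) and Benaïm (1996) with Sard's theorem. The new case is $m\ge2$. The theorem does not contain Li's scalar result, which allows discontinuous $M$.

The next theorem gives a test that involves neither errors nor a potential. Call a continuous curve $\gamma$, defined on an interval, a *solution* if the following holds for each $i$. On every compact subinterval on which $M^i(\gamma)-\alpha^i$ has no zero, there is a continuous nondecreasing function $\tau^i$ such that

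$$d\gamma^i=-\big(M^i(\gamma)-\alpha^i\big)\,d\tau^i.\tag{2.5}$$

Thus each block has its own clock. Nothing is required of a block while its equation is satisfied, since its clock may then run infinitely fast.

**Theorem 2.2.** *Suppose $M$ is continuous and every partial root set is at most countable. Then* (i) *and* (ii) *are equivalent to*

(iii) *Every bounded solution $\gamma:\mathbb R\to\mathbb R^d$ has limits as $t\to+\infty$ and as $t\to-\infty$.*

Boundedness follows from a condition at infinity of the kind introduced by Borkar and Meyn (2000).

(M3) As $c\to\infty$, $M(cx)/c$ converges locally uniformly to a map $M_\infty(x)$. At level $\alpha=0$, this map satisfies (M1) and has a potential $V_\infty$ on $\{|x|<2\}$ with $V_\infty(x)>V_\infty(0)$ for $|x|=1$.

For example, (M3) holds if $M(x)=Ax+o(|x|)$ at infinity with $A$ symmetric and positive definite.

**Theorem 2.3.** *Under* (M3), *every path satisfying* (2.2) *is bounded. Hence, under* (M1)-(M3), *conditions* (2.2) *and* (2.3) *are equivalent for every path.*

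If the procedure is to work at every level $\alpha$, the characterization is unchanged when only gains with infinite sums are allowed.

**Corollary 2.1.** *For a continuous $M$, the following are equivalent.*

(a) *For every $\alpha$, each bounded path that satisfies* (2.2) *and has $\sum_na^i_n=\infty$ for all $i$ converges to a root of $M(x)=\alpha$.*

(b) (M1) *and* (M2) *hold for every $\alpha$.*

The necessity of (M2) also yields a new property of the classical example.

**Corollary 2.2.** *Suppose $\Psi:\mathbb R^d\to\mathbb R^d$ satisfies $\|\Psi(x)-\Psi(y)\|_\infty<\|x-y\|_\infty$ for $x\ne y$. Then for every ball there is a $V\in C^\infty(\mathbb R^d)$ such that, on that ball,*

$$\operatorname{sign}\,(x^i-\Psi^i(x))=\operatorname{sign}\,\partial_iV(x),\qquad i=1,\dots,d.$$

This applies to the Bellman operator of a finite discounted Markov decision problem. On bounded sets, the mean step of Q-learning is therefore a gradient step, up to positive factors that depend on the point and the coordinate.

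**Remark 2.1.** The countability assumption, and hence (M1), holds for a residual set of smooth maps $M$. Fix $I\neq\emptyset$, and call a point of $Z(I,c)$ degenerate if the Jacobian of $(M^i)_{i\in I}$ with respect to $(x^i)_{i\in I}$ is singular there. Let $q=\sum_{j\notin I}d_j$. Requiring $d+1$ distinct points to be degenerate points of a common $Z(I,c)$ has codimension at least $dq+(d+1)(d-q+1)$, which exceeds $(d+1)d$. By the multijet transversality theorem (Golubitsky and Guillemin (1973, Theorem II.4.13)), a generic $M$ has no such points. Nondegenerate points are isolated.

**Remark 2.2.** Strong monotonicity does not imply (i). Take scalar blocks, $\alpha=0$ and $M(x,y)=(x+\beta y,\ y-\beta x)$. For $0\le\beta<1$, (M1) is clear and (M2) follows from Corollary 2.2. For $\beta\ge1$, a potential would decrease strictly all the way round the square with vertices $(\pm1,\pm1)$, so (i) fails.

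The restriction to infinite sums does change the answer at a single level. Take $M(x,y,z)=(x+zy,\ y-zx,\ z)$ and $\alpha=0$. Then (M2) fails in the plane $z=1$. However, on a bounded path with (2.2) and infinite sums we have $z_n\to0$. The terms $z_ny_n$ and $z_nx_n$ can then be absorbed in the errors, and the path converges.

**Remark 2.3.** Without (M1), a potential need not even approximately decrease. Let $V=x(y-z)+z$, $M=\nabla V=(y-z,\ x,\ 1-x)$ and $\alpha=0$. Start at $(-1,s,s)$ and make four moves: raise $y$ by $\varepsilon$, move $x$ to $2$, raise $z$ by $\varepsilon$, and return $x$ to $-1$. These moves can be made with arbitrarily small gains and with errors of size at most $2\varepsilon$. Each round raises $V$ by $\varepsilon$, so $\lceil1/\varepsilon\rceil$ rounds raise it by at least $1$.

## 3. Almost Sure Convergence under Martingale Difference Errors

Let the errors be adapted to a filtration $\{\mathcal F_n\}$. At step $n$ an $\mathcal F_{n-1}$-measurable set of blocks is updated. We assume only that each block is updated infinitely often. At its $k$th update, block $i$ uses the gain $k^{-1/p_i}$, where $p_i\ge1$. The exponents may differ, and one block may be updated arbitrarily more rarely than another.

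**Theorem 3.1.** *Let $M$ satisfy* (M1) *and* (M2). *Suppose that, almost surely, for all $n$, $i$ and $t>0$,*

$$E(\xi_n^i\mid\mathcal F_{n-1})=0\quad\text{and}\quad P(|\xi^i_n|>t\mid\mathcal F_{n-1})\le\Phi_i(t),$$

*where $\Phi_i\le1$ is nonincreasing and $\int_0^\infty t^{p_i-1}\Phi_i(t)\,dt<\infty$. Then $X_n$ converges to a root of $M(x)=\alpha$ almost surely on the event $\{\sup_n|X_n|<\infty\}$. Under* (M3) *this event has probability one.*

**Theorem 3.2.** *Let $M$ satisfy* (M1)-(M3). *Suppose the $\xi_n$ are identically distributed with mean zero, and $\xi_n$ is independent of $\mathcal F_{n-1}$. If $E|\xi^i_1|^{p_i}<\infty$ for every $i$, then $X_n$ converges to a root almost surely. Otherwise $X_n$ almost surely fails to converge.*

**Remark 3.1.** The conditions of Theorem 2.1 remain necessary if only independent unbiased errors are admitted, with general gains. If (M1) or (M2) fails, there are deterministic gains and errors $e_n$ that satisfy (2.2) and give a bounded nonconvergent path. Let $\xi_n$ equal $e_n$ with probability $1-4^{-n}$ and $(1-4^n)e_n$ otherwise, independently. Then $E\xi_n=0$ and (2.2) holds almost surely, but the nonconvergent path occurs with probability at least $2/3$.

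## 4. Proofs for Section 2

Except in the proof of Corollary 2.1 we take $\alpha=0$. Open and closed balls are written $B(x,r)$ and $\bar B(x,r)$. A vector in one block is identified with the vector of $\mathbb R^d$ whose other blocks vanish.

For $\varepsilon>0$, an *$\varepsilon$-chain* is a finite sequence $w(0),\dots,w(T)$, $T\ge0$, such that for all $i$ and $t<T$,

$$w^i(t+1)=w^i(t)-a^i_t\big(M^i(w(t))+e^i_t\big),\qquad0\le a^i_t\le\varepsilon,\quad|e^i_t|\le\varepsilon.$$

A *sequence of chains* always means a uniformly bounded sequence of $\varepsilon_k$-chains $w_k$ with $\varepsilon_k\to0$. The largest step of $w_k$ then tends to zero. For compact $K$, write $u\to_Kv$ if there is a sequence of chains in $K$ whose first points tend to $u$ and whose last points tend to $v$.

The first lemma is a standard decomposition (cf. Wang, Chong and Kulkarni (1996)).

**Lemma 4.1.** *Under* (2.2) *there are $U_n\to0$ and $U'_n\to0$ such that $\tilde X_n=X_n-U_n$ satisfies*

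$$\tilde X^i_{n+1}=\tilde X^i_n-a^i_n\big(M^i(X_n)-U'^{\,i}_n\big).\tag{4.1}$$

*In particular, if the path is bounded, then for each $\varepsilon>0$ all sufficiently late segments of $\{\tilde X_n\}$ are $\varepsilon$-chains.*

**Proof.** Fix a block and omit its index. If $\sum a_n<\infty$, then $\sum a_n\xi_n$ converges by (2.2). Take $U_n=\sum_{j\ge n}a_j\xi_j$ and $U_n'=0$.

Otherwise let $U_1=0$, $U_{n+1}=(1-a_n)U_n-a_n\xi_n$ and $U'_n=U_n$. Take $n$ so large that $a_j\le1$ for $j\ge n$. For $k\ge n$ put

$$\pi_j=\prod_{l=j+1}^k(1-a_l),\qquad R_j=\sum_{l=j}^ka_l\xi_l,\qquad s_j=\sum_{l=j}^ka_l.$$

Summation by parts gives

$$U_{k+1}=\pi_{n-1}U_n-\pi_{n-1}R_n-\sum_{j=n}^ka_j\pi_jR_j.$$

Here $\pi_j\le e^{-s_{j+1}}$, and $|R_j|\le\delta_n(1+s_j)$ for $n\le j\le k$, where $\delta_n\to0$ by (2.2). The last two terms are thus bounded in total by $\delta_n\{1+\int_0^\infty e^{1-s}(2+s)\,ds\}\le10\delta_n$. Letting $k\to\infty$ and then $n\to\infty$ shows that $U_n\to0$. The last assertion follows from the uniform continuity of $M$ on bounded sets. ∎

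**Lemma 4.2.** *Statement* (i) *holds if and only if every bounded path satisfying* (2.2) *converges. This in turn is equivalent to*

(L) *There are no compact $K$ and points $u\ne v$ with $u\to_Kv$ and $v\to_Ku$.*

**Proof.** By (2.1),

$$\sum_{j=n}^ka^i_j\xi^i_j=X^i_n-X^i_{k+1}-\sum_{j=n}^ka^i_jM^i(X_j).$$

Hence (2.3) always implies (2.2). If $X_n\to\theta$ and $\sum_n a^i_n=\infty$, the ratio in (2.2) tends to $|M^i(\theta)|$ as $k\to\infty$. So (2.2) and convergence imply (2.3). This proves the first equivalence.

Suppose a bounded path satisfying (2.2) has two cluster points $u\neq v$. By Lemma 4.1, segments of $\{\tilde X_n\}$ show that (L) fails.

Conversely, suppose (L) fails. Choose $1/k$-chains $w_k$ in $K$ that go alternately from near $u$ to near $v$ and back, with endpoints within $2^{-k}$ of these points. Join the end of $w_k$ to the start of $w_{k+1}$ by one step, with all gains equal to $2^{-k}$ and the error determined by (2.1). The quantities $|a^i_n\xi^i_n|$ are summable over the joining steps, and the errors at the other steps tend to zero. Thus (A) and (2.2) hold, and the path is bounded but does not converge. ∎

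The next proof smooths the indicators of reachable sets. Constructing smooth Lyapunov functions from reachable sets is familiar for flows and cone fields; see Conley (1978), Fathi and Siconolfi (2012) and Bernard and Suhr (2018).

**Lemma 4.3.** (L) *implies* (M1) *and* (M2).

**Proof.** Let $\Gamma\subset Z(I,c)$ be compact and connected. Any two of its points are joined by a finite sequence in $\Gamma$ with steps of length at most $\varepsilon^2$. This is an $\varepsilon$-chain, with gains $\varepsilon$ in $I$ and $0$ elsewhere. By (L), $\Gamma$ has at most one point, so (M1) holds.

Let $B$ be an open ball, and let $G$ be the concentric open ball whose radius is larger by $1$. Fix $i$ and $x\in B$ with $M^i(x)\ne0$, and put $\nu=M^i(x)/|M^i(x)|$. Choose $r\in(0,1)$ such that $\langle\nu,M^i\rangle\ge|M^i(x)|/2$ on $B(x,r)$.

There is a positive $\varepsilon<\min(r,|M^i(x)|/2)$ such that every $\varepsilon$-chain in $G$ that starts and ends in $B(x,\varepsilon)$ stays in $B(x,r)$. Otherwise compactness would give $v\ne x$ with $x\to_{\bar G}v\to_{\bar G}x$. Along such a chain $\langle\nu,\cdot\rangle$ is nonincreasing. Let

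$$H=\{y\in B(x,\varepsilon):\langle\nu,y-x\rangle<0\},$$

and let $R$ be the set of last points of $\varepsilon$-chains in $G$ that start in $H$. The set $R$ is $\sigma$-compact, being a countable union of continuous images of $\sigma$-compact parameter sets. By the choice of $\varepsilon$,

$$R\cap B(x,\varepsilon)=H.\tag{4.2}$$

Choose $\rho\in(0,\varepsilon)$ such that $|M(y)-M(y')|\le\varepsilon/2$ whenever $y,y'\in\bar G$ and $|y-y'|\le\rho$. Let $\varphi$ be a smooth probability density that is positive exactly on $B(0,\rho)$, and put $W=-1_R*\varphi$. All derivatives of $W$ are bounded. By (4.2), $\nabla W(x)$ is a positive multiple of $\nu$, so

$$\langle\nabla_iW(x),M^i(x)\rangle>0.\tag{4.3}$$

Now take $y\in B$, any block $l$, and $e\in\mathbb R^{d_l}$ with $|e|\le\varepsilon/2$. For small $t>0$ and all $|z|\le\rho$, the step from $y-z$ to $y-z-t(M^l(y)+e)$ is an $\varepsilon$-chain in $G$. If it starts in $R$, it ends in $R$. Integrating against $\varphi(z)$ gives $W(y-t(M^l(y)+e))\le W(y)$. Differentiating at $t=0$ and minimizing over $e$, we obtain

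$$\langle\nabla_lW(y),M^l(y)\rangle\ge\tfrac\varepsilon2|\nabla_lW(y)|\qquad\text{for all }y\in B\text{ and all }l.\tag{4.4}$$

Inequality (4.3) persists in a neighborhood of $x$. For each $i$, countably many such neighborhoods cover $\{x\in B:M^i(x)\ne0\}$. List the corresponding functions, for all $i$, as $W_1,W_2,\dots$. Choose $c_k>0$ so that $c_kW_k$ and its derivatives of order at most $k$ are bounded by $2^{-k}$. Then $V=\sum c_kW_k$ is smooth, and (4.3) and (4.4) give (2.4). ∎

For the converse we need the following lemma. The case $q=0$ is the theorem of Morse (1939) and Sard (1942) for real functions, and the proof adapts their method.

**Lemma 4.4.** *Let $F=(F_0,\dots,F_q)$ be a $C^\infty$ map on an open subset of $\mathbb R^n$, and let $E$ be a subset of its domain. Suppose that*

(a) *$F(E)$ is totally ordered by the coordinatewise order;*

(b) *for each $x\in E$ there are $\lambda_0(x),\dots,\lambda_q(x)>0$ with $\sum_s\lambda_s(x)\,dF_s(x)=0$.*

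*Then each $F_s(E)$ has Lebesgue measure zero.*

**Proof.** Let $h=\sum_sF_s$. By (a),

$$|h(x')-h(x)|=\sum_s|F_s(x')-F_s(x)|\qquad\text{for }x,x'\in E.\tag{4.5}$$

On $E$ each $F_s$ is therefore a Lipschitz function of $h$, and it suffices to show that $h(E)$ is null.

We use induction on $n$, the case $n=0$ being trivial. The hypotheses pass to subsets of $E$ and to restrictions to smooth hypersurfaces. So we may split $E$ into countably many parts, and discard any part that lies in a countable union of smooth hypersurfaces.

After splitting, we may assume that $dF$ has the same rank $r$ at all points of $E$. We may also assume that $E$ lies in one chart, with coordinates $(y,z)\in\mathbb R^r\times\mathbb R^{n-r}$ ranging over a bounded open cube, where $y$ consists of $r$ of the components of $F$. The rank condition gives $\partial_zF=0$ on $E$.

If some derivative of $\partial_zF$ is nonzero at $x\in E$, then $x$ lies on a hypersurface $\{\psi=0,\ d\psi\ne0\}$, where $\psi$ is an entry of $\partial_zF$ or one of its derivatives. There are countably many such $\psi$. We may thus assume that $\partial_zF$ vanishes to infinite order at every point of $E$.

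Fix $x=(y,z)\in E$ and let $x'=(y',z')\in E$ be near $x$. By Taylor's theorem and (b),

$$F(y',z')-F(y',z)=O(|x'-x|^{n+1}),\qquad\langle\lambda(x),F(y',z)-F(y,z)\rangle=O(|y'-y|^2).$$

The components of $F(x')-F(x)$ have a common sign, and those of $\lambda(x)$ are positive. Hence

$$|h(x')-h(x)|\le C_x\big(|y'-y|^2+|x'-x|^{n+1}\big).$$

By (4.5), $|y'-y|^2\le|x'-x|\,|h(x')-h(x)|$, so for $x'$ close to $x$ this term can be absorbed on the left. Thus $E=\bigcup_NE_N$, where $E_N$ consists of the $x\in E$ such that

$$|h(x')-h(x)|\le N|x'-x|^{n+1}\quad\text{for all }x'\in E\text{ with }|x'-x|\le1/N.$$

Covering the chart by $O(\delta^{-n})$ cubes of diameter $\delta\le1/N$ shows that $h(E_N)$ has outer measure $O(\delta)$. Hence it is null. ∎

Put $I(x)=\{i:M^i(x)=0\}$, and let $J(x)$ be its complement.

**Lemma 4.5.** *Fix $x$, and for each $j\in J(x)$ a vector $b^j\in\mathbb R^{d_j}$ with $\langle b^j,M^j(x)\rangle>0$. There are linear coordinates $g_1,\dots,g_q$ on the product of the blocks in $J(x)$ such that*

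(a) *the form $-\sum_{j\in J(x)}\langle b^j,y^j\rangle$ is a combination of $g_1(y),\dots,g_q(y)$ with strictly positive coefficients;*

(b) *for all sufficiently small $r$ and $\varepsilon$, no $M^j$ with $j\in J(x)$ vanishes on $\bar B(x,r)$, and each $g_s$ is nondecreasing along every $\varepsilon$-chain in this ball.*

**Proof.** In block $j$ choose a basis whose average is $b^j$ and whose members $b$ all satisfy $\langle b,M^j(x)\rangle>0$. The vertices of a small simplex centered at $b^j$ in the hyperplane $b^j+(b^j)^\perp$ will do. Take the forms $-\langle b,y^j\rangle$ as coordinates. Then (a) is clear. By continuity, $\langle b,M^j(y)+e\rangle>0$ for $y$ near $x$ and small $e$, which gives (b). ∎

**Lemma 4.6.** *Suppose* (M1) *holds and $V$ is a potential on an open ball $B$. Then for every compact $K\subset B$,*

$$u\to_Kv\ \text{ and }\ u\ne v\quad\text{imply}\quad V(v)<V(u).\tag{4.6}$$

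**Proof.** Call a compact set *descending* if it satisfies (4.6).

*Step 1. If every point of a compact set $K$ is the center of a descending ball, then $K$ is descending.*

Let $u\to_Kv$ with $u\ne v$. Choose finitely many descending balls and $0<r<|u-v|$ so that each $\bar B(y,2r)$, $y\in K$, lies in one of them. By compactness there is a $\delta>0$ such that $V$ drops by at least $\delta$ along any $\delta$-chain that lies in one of these balls and has endpoints at least $r$ apart.

Cut each chain of the sequence from $u$ to $v$ whenever it first reaches distance at least $r$ from the preceding cut, counting its first point as a cut. For large $k$, every piece lies in one of the balls, and there is at least one complete piece. Each complete piece lowers $V$ by at least $\delta$. Along a subsequence the final, incomplete pieces lie in the same descending ball and their endpoints converge, so in the limit they do not raise $V$. Hence $V(v)\le V(u)-\delta$.

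*Step 2. Setting up an induction.*

It remains to show that each $x\in B$ is the center of a descending ball. We use induction on the size of $I=I(x)$. Apply Lemma 4.5 with $b^j=\nabla_jV(x)$, and take a small closed ball $D\subset B$ about $x$. Put

$$F=(V,g_1,\dots,g_q),\qquad Z=\{y\in D:M^i(y)=0\text{ for all }i\in I\}.$$

If $D$ is small enough, Lemma 4.5(a) remains true with $\nabla_jV$ evaluated at any point of $D$. Also $\nabla_iV=0$ on $Z$ for $i\in I$. Thus hypothesis (b) of Lemma 4.4 holds on $Z$.

For $y\in D\setminus Z$ we have $I(y)\subsetneq I$. By induction and Step 1, every compact subset of $D\setminus Z$ is descending. If $I$ is empty, so is $D\setminus Z$, and this starts the induction.

Let $w_k$ be a sequence of chains showing $u\to_Dv$. We shall use the following fact twice.

(∗) *If $w_k(t_k)\to p\notin Z$ and $p\ne u$, then along a subsequence there are $s_k<t_k$ with $w_k(s_k)\to p'$ and $V(p')>V(p)$.*

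To prove it, choose $0<\rho<|p-u|$ so that $D'=D\cap\bar B(p,2\rho)$ misses $Z$. Let $s_k$ be the last index before $t_k$ with $|w_k(s_k)-p|\ge\rho$. Any limit point $p'$ of $w_k(s_k)$ satisfies $|p'-p|=\rho$ and $p'\to_{D'}p$, and $D'$ is descending.

*Step 3. If $u\to_Dv$, then $V(v)\le V(u)$.*

Suppose $V(v)>V(u)$. For rational $\beta\in(V(u),V(v))$, let $t_k(\beta)$ be the first index at which $V(w_k)\ge\beta$. Along a diagonal subsequence, $w_k(t_k(\beta))$ converges for every such $\beta$ to a point $p(\beta)$, and $V(p(\beta))=\beta$. All earlier points of the chain have $V<\beta$, so (∗) gives $p(\beta)\in Z$.

The $g_s$ are nondecreasing along the chains, so $F(p(\beta))$ is coordinatewise nondecreasing in $\beta$. Let $E\subset Z$ be the closure of the set of points $p(\beta)$. Then $F(E)$ is totally ordered, and $V(E)$ is null by Lemma 4.4. But $V(E)=[V(u),V(v)]$, a contradiction.

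*Step 4. Equality is impossible when $u\ne v$.*

Suppose $u\to_Dv$, $u\ne v$ and $V(u)=V(v)$. Along a subsequence the ranges of the $w_k$ converge in the Hausdorff metric to a compact set $\Gamma$ containing $u$ and $v$. It is connected because the steps tend to zero. Every $p\in\Gamma$ satisfies $u\to_Dp\to_Dv$, so $V$ is constant on $\Gamma$ by Step 3. By (∗), $\Gamma\setminus\{u\}\subset Z$. Since $u$ is not isolated in $\Gamma$ and $Z$ is closed, $\Gamma\subset Z$.

Any two points of $\Gamma$ are approached in a fixed order along some subsequence of the chains. Hence $F(\Gamma)$ is totally ordered. By Lemma 4.4 each connected set $g_s(\Gamma)$ is null, and is therefore a single point. The blocks outside $I$ are thus constant on $\Gamma$, so $\Gamma\subset Z(I,u)$. This contradicts (M1). ∎

**Proof of Theorem 2.1.** By Lemmas 4.2 and 4.3, (i) implies (ii). By Lemma 4.6, (ii) implies (L), which gives (i) by Lemma 4.2. ∎

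We turn to Theorem 2.2. For a chain $w$, let $N_\eta(w)$ be the largest $N$ for which there are indices $s_1<t_1\le s_2<\dots\le s_N<t_N$ with $|w(t_l)-w(s_l)|\ge\eta$ for all $l$. A sequence of chains is *regular* if $\sup_kN_\eta(w_k)<\infty$ for every $\eta>0$. It *approaches* a compact set $C$ if $\max_t\operatorname{dist}(w_k(t),C)\to0$. We call $C$ *tame* if every sequence of chains approaching $C$ is regular. Single points are tame, as are compact subsets of tame sets.

**Lemma 4.7.** *A regular sequence of chains has a subsequence which, suitably interpolated, converges uniformly to a solution on a compact interval.*

**Proof.** Let $c_l=1+\sup_kN_{1/l}(w_k)$, and let $T_k$ be the last index of $w_k$. Place $w_k(t)$ at the time

$$\frac t{T_k+1}+\sum_{l\ge1}\frac{N_{1/l}\big(w_k(0),\dots,w_k(t)\big)}{2^lc_l}.$$

Interpolate linearly and extend by a constant to obtain a curve $\gamma_k$ on $[0,2]$. Over a time interval shorter than $2^{-l}/c_l$, this curve moves by at most $1/l$ plus twice the largest step. So the $\gamma_k$ are equicontinuous, and a subsequence converges uniformly to a curve $\gamma$.

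Interpolate the accumulated gains of block $i$ in the same way, obtaining $\tau_k$. Then $d\gamma^i_k=-m_k\,d\tau_k$, where $m_k\to M^i(\gamma)$ uniformly. Near a time at which $M^i(\gamma)\ne0$, there are a unit vector $\nu$ and $c>0$ with $\langle\nu,m_k\rangle\ge c$ for large $k$. There we have $|\tau_k(t)-\tau_k(s)|\le|\gamma_k(t)-\gamma_k(s)|/c$. After subtracting constants, a subsequence of the $\tau_k$ converges uniformly near that time, and (2.5) holds in the limit. These local clocks can be joined on any compact interval on which $M^i(\gamma)$ has no zero. ∎

For compact $C$ and $x\in C$, put

$$R_C(x)=\sup\{\rho\in[0,1]:C\cap\bar B(x,\rho)\text{ is tame}\}.$$

This function is Lipschitz with constant $1$.

**Lemma 4.8.** *Assume* (iii). *If $R_C$ has at most one zero, then $C$ is tame.*

**Proof.** Otherwise there are $\eta>0$ and a sequence of chains approaching $C$ with $N_\eta(w_k)\to\infty$. We may assume that their first points converge to some $y_0\in C$.

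Suppose $R_C(y_0)>0$. Follow each chain until it first leaves $B(y_0,R_C(y_0)/2)$. These initial pieces approach a tame set, so they are regular. Hence the exit occurs for large $k$, and $N_\eta$ of the remaining chains still tends to infinity. By Lemma 4.7, a subsequence of the initial pieces converges to a solution from $y_0$ to a point $y_1\in C$ with $|y_1-y_0|=R_C(y_0)/2$. In particular $R_C(y_1)>0$.

Repeating this gives a solution in $C$ on a half-line, through points $y_l$ with $|y_{l+1}-y_l|=R_C(y_l)/2$. Extend it by a constant to $\mathbb R$. By (iii) it has a limit $p$ at $+\infty$, and then $R_C(p)=0$. So $p$ is the unique zero of $R_C$. A diagonal choice among the remaining chains gives a sequence approaching $C$, with first points tending to $p$ and $N_\eta\to\infty$. If $R_C(y_0)=0$, we had such a sequence from the start, with $p=y_0$.

These chains leave $B(p,\eta/3)$. Along a subsequence their first exit points converge to some $y\ne p$. Applied to the parts after the exit, the construction above gives a solution starting at $y$ and tending to $p$.

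Now apply it backwards in time to the parts before the exit. The required exits occur because the chains start near $p$ and $R_C(z)\le|z-p|$ for $z\in C$. By the condition at $-\infty$ in (iii), we obtain a solution that comes from $p$ and ends at $y$.

Join the two curves and reparametrize on a compact interval, with value $p$ at both ends. The result is still a solution. Indeed, if $M^i(p)\ne0$, then near the ends the increments of the clock $\tau^i$ are bounded by a multiple of those of $\gamma^i$, so the clock has finite limits. Repeating this nonconstant closed solution periodically contradicts (iii). ∎

**Proof of Theorem 2.2.** Assume (i). We first show that a solution on a compact interval can be sampled to give an $\varepsilon$-chain with the same endpoints. Choose a partition on whose cells $\gamma$ oscillates by at most $\varepsilon^2/4$ and $M(\gamma)$ by at most $\varepsilon/4$. Consider a cell with first point $w$ and increment $\Delta$.

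- If $|M^i(w)|\le\varepsilon/2$, take $a^i=\varepsilon$ and $e^i=-\Delta^i/\varepsilon-M^i(w)$.
- Otherwise let $a^i$ be the increment of $\tau^i$. By (2.5), $\Delta^i=-a^i(M^i(w)+e^i)$ with $|e^i|\le\varepsilon/4$, and so $a^i\le4|\Delta^i|/\varepsilon\le\varepsilon$.

A bounded solution with two cluster points at the same end of $\mathbb R$ would therefore contradict (L). This proves (iii).

Conversely, assume (iii). We show by induction on the size of $I=I(x)$ that every $x$ is the center of a tame ball. Apply Lemma 4.5 with $b^j=M^j(x)$, and put $D=\bar B(x,r/2)$. Consider a nonempty section

$$S=\{y\in D:y^j=c^j\text{ for }j\notin I\}.$$

By induction, the zeros of $R_S$ lie in $Z(I,c)$, so they form a countable compact set. If this set were nonempty, it would have an isolated point $p$. Lemma 4.8 would then show that $S\cap\bar B(p,\rho)$ is tame for small $\rho>0$, contradicting $R_S(p)=0$. So $R_S$ has no zeros, and $S$ is tame by Lemma 4.8.

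Suppose now that a sequence of chains approaches $D$ with $N_k=N_\eta(w_k)\to\infty$. Cut $w_k$ into $\lfloor\sqrt{N_k}\rfloor$ consecutive pieces, each with $N_\eta\ge\lfloor\sqrt{N_k}\rfloor$. Select the piece on which $\sum_sg_s$ increases least. The $g_s$ are nondecreasing and bounded, so their oscillations on the selected pieces tend to zero. A subsequence of these pieces therefore approaches a single section $S$, contradicting its tameness. Hence $D$ is tame, and the induction is complete.

By Lemma 4.8, all compact sets are tame. If a bounded path satisfying (2.2) did not converge, suitable late segments of $\{\tilde X_n\}$ would form a sequence of chains that is not regular. So (i) follows from Lemma 4.2. ∎

**Proof of Theorem 2.3.** Suppose (2.2) holds and the path is unbounded. Then so is $\{\tilde X_n\}$. Put $c_k=k(1+|\tilde X_k|)$. Follow $\tilde X_n/c_k$ from $n=k$ until its norm first reaches or exceeds $1$. By (4.1) and the locally uniform convergence in (M3), these segments form a sequence of chains for $M_\infty$. For large $k$ they lie in $\bar B(0,3/2)$. Their first points tend to $0$, and along a subsequence their last points tend to some $v$ with $|v|=1$. Lemma 4.6 gives $V_\infty(v)<V_\infty(0)$, contrary to (M3). The second assertion now follows from Theorem 2.1. ∎

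**Proof of Corollary 2.1.** Theorem 2.1 shows that (b) implies (a). Suppose (M1) or (M2) fails at level $\alpha$. Then some bounded path satisfies (2.2) and does not converge. Choose a subsequence $X_{n_k}\to u$, and let $J=\{j:\sum_na^j_n<\infty\}$.

Put $\hat\alpha^j=M^j(u)$ for $j\in J$, and $\hat\alpha^i=\alpha^i$ otherwise. The same sequence is a path at level $\hat\alpha$, with errors $\hat\xi_n=\xi_n+\hat\alpha-\alpha$. The series $\sum_na^j_n\hat\xi^j_n$ converges for $j\in J$.

Before step $n_k$ insert $k$ extra steps. In these steps the blocks $j\in J$ have gain $1/k$ and error $\hat\alpha^j-M^j(X_{n_k})$, and the other blocks have gain $0$. The extra steps do not move the path, and their errors tend to zero. Thus (A) and (2.2) still hold, all gain sums are infinite, and (a) fails at level $\hat\alpha$. ∎

**Proof of Corollary 2.2.** Take scalar blocks and $M(x)=x-\Psi(x)$. By Theorem 2.1 and Lemma 4.2, it suffices to show that bounded paths satisfying (2.2) converge (cf. Tsitsiklis (1994)). Let $\Gamma$ be the cluster set of such a path. Choose the coordinate $i$ whose range $[\beta_-,\beta_+]$ over $\Gamma$ is longest, and suppose $\beta_-<\beta_+$.

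The sequence $\tilde X^i_n$ crosses each level $\beta\in(\beta_-,\beta_+)$ upwards infinitely often. By (4.1) there is a $p\in\Gamma$ with $p^i=\beta$ and $M^i(p)\le0$. Letting $\beta\uparrow\beta_+$ gives $u\in\Gamma$ with $\Psi^i(u)\ge u^i=\beta_+$. In the same way, downward crossings give $v\in\Gamma$ with $\Psi^i(v)\le v^i=\beta_-$. Then $u\ne v$ and

$$\|\Psi(u)-\Psi(v)\|_\infty\ge\beta_+-\beta_-\ge\|u-v\|_\infty,$$

a contradiction. ∎

## 5. Proofs for Section 3

The following lemma is Theorem 3.1 of Li (1994). We include a short proof for completeness.

**Lemma 5.1.** *Let $p\ge1$ and $b_k=k^{-1/p}$. Let $\{\eta_k,\mathcal G_k\}$ be real martingale differences with $P(|\eta_k|>t\mid\mathcal G_{k-1})\le\Phi(t)$, where $\Phi\le1$ is nonincreasing and $\int_0^\infty t^{p-1}\Phi(t)\,dt<\infty$. Then* (2.2) *holds almost surely for the gains $b_k$ and errors $\eta_k$.*

**Proof.** Fix $\delta\in(0,1)$ and let $\eta'_k=\eta_k1_{\{b_k|\eta_k|\le\delta\}}$. Since $\sum_k\Phi(\delta/b_k)<\infty$, almost surely $\eta'_k=\eta_k$ for large $k$. The tail bound also gives $E(\eta'_k\mid\mathcal G_{k-1})\to0$. It therefore suffices to treat

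$$\zeta_k=b_k\big(\eta'_k-E(\eta'_k\mid\mathcal G_{k-1})\big),\qquad|\zeta_k|\le2\delta.$$

If $p=1$, then $\sum_kE\zeta_k^2\le\sum_kk^{-2}\int_0^k2t\Phi(t)\,dt<\infty$, so $\sum_k\zeta_k$ converges almost surely.

If $p>1$, let $s=\min(p,2)$ and $\kappa=(s-1)/p$. Then $E(\zeta_k^2\mid\mathcal G_{k-1})\le Cb_k^s$ for a constant $C$. Split the positive integers into consecutive intervals on each of which the $b_k$ sum to a number in $[1,2]$. On the $l$th interval the conditional variances sum to at most $v_l=2Cl^{-\kappa}$.

Let $R=2/\kappa$. By the inequality of Freedman (1975), the probability that some initial sum of the $\zeta_k$ over this interval exceeds $2R\delta$ in absolute value is at most

$$2\Big(\frac{e\,v_l}{4R\delta^2}\Big)^R=O(l^{-2}).$$

So almost surely this happens for only finitely many $l$. A range of indices $[n,k]$ meets at most $2+\sum_{j=n}^kb_j$ of the intervals. Hence the upper limit in (2.2) is at most $8R\delta$. Letting $\delta\downarrow0$ along a sequence completes the proof. ∎

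**Proof of Theorem 3.1.** Fix $i$, and let $\sigma_k$ be the time of the $k$th update of block $i$, with $\sigma_0=0$. For $A\in\mathcal F_{\sigma_{k-1}}$ we have $A\cap\{\sigma_k=n\}\in\mathcal F_{n-1}$. Summing over $n$ shows that $\{\xi^i_{\sigma_k},\mathcal F_{\sigma_k}\}$ is a martingale difference sequence with conditional tails bounded by $\Phi_i$. Applying Lemma 5.1 to each coordinate gives (2.2) almost surely. The conclusions follow from Theorems 2.1 and 2.3. ∎

**Proof of Theorem 3.2.** The first assertion is Theorem 3.1 with $\Phi_i(t)=P(|\xi_1^i|>t)$. Suppose $E|\xi^i_1|^{p_i}=\infty$ for some $i$. The argument above shows that the $\xi^i_{\sigma_k}$ are i.i.d. with the law of $\xi_1^i$. By the second Borel-Cantelli lemma, almost surely $k^{-1/p_i}|\xi^i_{\sigma_k}|>1$ infinitely often. On a convergent path, however, (2.1) and the continuity of $M$ force $k^{-1/p_i}\xi^i_{\sigma_k}\to0$. ∎
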